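# What a target sample is worth: minimax rates for binary regression with completely missing covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates that a large cohort never recorded can be supplied by a smaller source study. We determine how much the cohort contributes in correctly specified binary regression under sub-population shift. There are $n$ complete source records and $N\ge n$ target records without the covariates $X$. Covariates are bounded, and densities are bounded above and below. The target density and the density ratio have Hölder smoothness $\alpha>0$ and $\gamma\in[0,\alpha]$ in the $d$ shared covariates. Put $s=\alpha+\gamma$.

If a mean-imputed design matrix is nonsingular, the local minimax rate is $n^{-1/2}+(nN)^{-s/(2s+d)}$. Root-$n$ estimation is then possible exactly when $N\gtrsim n^{d/(2s)}$, even if the density ratio has no smoothness. If the matrix is singular, no target sample size gives a rate faster than $n^{-1/2}+n^{-2s/(2s+d)}$. For one missing covariate with coefficient at least $b$ in absolute value, the matrix is always nonsingular. The rate then holds with effective target size $b^2N$, provided $b$ is small but does not vanish too quickly, and $b^2N\gtrsim n$. In the nonsingular case with a nonzero effect, $s<d/2$ and $N\gg n^{d/(2s)}$, we also find and attain the exact local minimax variance.

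## 1 Introduction

Biobanks record outcomes and routine covariates for hundreds of thousands of people. A costly exposure is often measured only in a much smaller study, whose participants were selected in an unknown way. An investigator who combines the two needs to know whether the size of the cohort can make up for the limitations of the small study, although the exposure is absent from every cohort record.

We study this question for the regression of a binary outcome $Y$ on $(X,Z)$. The source data contain $(Y,X,Z)$ and the target data contain only $(Y,Z)$. Zhao and Wang (2026) treated linear regression with such *completely missing covariates*, assuming that the two populations share the law of $X$ given $(Y,Z)$. Zhao and Deng (2026) extended the method to nonlinear links. Their estimator needs a correct parametric model either for the density ratio or for the conditional law of $X$, and the latter is fitted to the source data. They take $N\asymp n$ and leave flexible nuisance estimation open.

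General semiparametric theory suggests that the source sample is then the bottleneck. Double machine learning needs the product of two nuisance errors to be small (Chernozhukov et al., 2018), and both nuisance functions are ordinarily learned at rates set by $n$. For a mean with data missing at random, the minimax rate is $n^{-1/2}+n^{-2s/(2s+d)}$, where $s$ is the sum of the two smoothness indices. Higher-order estimators attain it when the covariate density is smooth enough (Robins et al., 2009, 2017). Without smoothness, unknown selection prevents uniformly consistent estimation (Robins and Ritov, 1997).

A correct regression model carries further information. Robins, Rotnitzky and Zhao (1994) characterized first-order efficiency with missing regressors. Qin et al. (2015), Chatterjee et al. (2016) and Che, Han and Lawless (2023) used stratum prevalences or reduced parametric outcome models to lower the asymptotic variance. More recently, Chen (2026) studied parametric gains from a massive auxiliary sample. Ray Choudhury et al. (2026) obtained minimax bounds for logistic regression with covariates missing completely at random. To our knowledge, the optimal rate under unknown nonparametric selection has not been determined, nor has its dependence on $N$.

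Our starting point is an identity used by Satten and Kupper (1993) and Satten and Carroll (2000): the odds of disease given $Z$ equal the mean, among controls, of the odds given $(X,Z)$. They used it to pass from an exposure distribution to a marginal risk. We use it in the opposite direction. It shows that the target data identify certain conditional functionals of $X$ without any measurement of $X$. Under the conditions of Section 2.1, we prove the following.

- **A dichotomy at every law in the model.** If a mean-imputed design matrix is nonsingular, the local minimax rate is $n^{-1/2}+(nN)^{-s/(2s+d)}$. If it is singular, the source-limited lower bound holds for every $N$ (Theorem 2).
- **The value of a target record.** For scalar $X$ with effect size $b$, a target record counts as $b^2$ complete records in the nonparametric part of the rate. Theorem 3 proves this over a range that includes polynomially small $b$. In contrast, no target sample lowers the worst-case detection threshold below the source-limited rate (Corollary 2).
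- **Optimal inference.** Suppose the matrix is nonsingular, the effect is nonzero, $s<d/2$ and $N\gg n^{d/(2s)}$. Then our estimator is asymptotically normal, and no estimator has smaller local minimax risk (Theorem 4).

The identity also gives a doubly robust estimating equation with no model for the law of $X$ (Theorem 1). Correct specification of the regression cannot be dropped from the rate results (Proposition 2).

## 2 Methodology

### 2.1 Problem Statement and Identification Assumption

Let $Y\in\{0,1\}$, $X\in[-1,1]^p$ and $Z\in\{1\}\times[0,1]^d$, with $p,d\ge1$ fixed. Write $U=(X^\top,Z^\top)^\top$ and $\beta=(\beta_x^\top,\beta_z^\top)^\top$. Densities in $z$ are taken with respect to Lebesgue measure on the cube. Densities in $x$ are taken with respect to a fixed probability measure $\mu$ that is not concentrated on an affine hyperplane. Thus $X$ may be discrete or continuous.

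Subscripts $1$ and $0$ refer to the source and target populations. We observe independent i.i.d. samples: $n$ copies of $(Y,X,Z)$ from the source and $N\ge n$ copies of $(Y,Z)$ from the target. We assume sub-population shift and a correct target regression:

$$
p_1(x\mid y,z)=p_0(x\mid y,z),\qquad P_0(Y=1\mid X,Z)=g(U^\top\beta_0).\tag{1}
$$

The known inverse link $g:\mathbb R\to(0,1)$ is infinitely differentiable with positive derivative. Logistic and probit regression are examples. Expectations given $(Y,Z)$ need no population subscript.

Put $\lambda=g/(1-g)$ and $\lambda_\beta(x,z)=\lambda(u^\top\beta)$. Let $w(y,z)=p_0(y,z)/p_1(y,z)$, $r_y(z)=1/w(y,z)$ and $\nu(x,z)=p_0(0,x,z)$. Then (1) reads

$$
p_0(y,x,z)=\lambda_{\beta_0}(x,z)^y\,\nu(x,z),\qquad p_1(y,x,z)=r_y(z)\,p_0(y,x,z).\tag{2}
$$

We identify the pair of laws with the triple $P=(\beta_0,\nu,r)$.

Let $\|f\|_{(t)}$ be the Hölder norm of order $t$ in $z$, maximized over any other arguments. Let $\|f\|_{(0)}$ be the supremum norm. Fix

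$$
\alpha>0,\qquad 0\le\gamma\le\alpha,\qquad s=\alpha+\gamma,\qquad L>1/\{1-g(0)\}.
$$

The model $\mathcal P$ consists of the laws (2) with

$$
\max\{\|\beta_0\|,\|\nu\|_{(\alpha)},\|r\|_{(\gamma)}\}<L,\qquad \min\{\inf\nu,\inf r\}>1/L.
$$

When $\gamma=0$, the selection function is an arbitrary measurable function between two positive bounds. For $P^*\in\mathcal P$, let $\mathcal P_\varepsilon(P^*)$ be the set of members of $\mathcal P$ with

$$
\|\beta_0-\beta^*\|+\|\nu-\nu^*\|_{(\alpha)}+\|r-r^*\|_{(\gamma)}<\varepsilon .
$$

For functions of $(y,z)$ we write $\|f\|_2^2=\sum_y\int\|f(y,z)\|^2dz$. For a vector $a$ we write $a^{\otimes2}=aa^\top$.

### 2.2 Conditional Functionals Identified by the Target Data

The marginal odds $o_0(z)=p_0(1,z)/p_0(0,z)$ can be estimated from the target data alone. By (2), every bounded $f(x,z)$ satisfies

$$
E(\lambda_{\beta_0}^{1-2y}f\mid y,z)=o_0(z)^{1-2y}\,E(f\mid 1-y,z).\tag{3}
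$$

The case $f=1$ is the identity of Satten and Kupper. Define

$$
e_\beta=(\lambda_\beta/o_0)^{1-2Y}-1,\qquad m(y,z)=E\{\chi(U^\top\beta_0)U\mid y,z\},\qquad \chi=(\log\lambda)'.
$$

By (3),

$$
E(e_{\beta_0}\mid y,z)=0,\qquad \nabla_\beta E(e_\beta\mid y,z)\big|_{\beta_0}=\tilde m(y,z):=(1-2y)\,m(1-y,z).\tag{4}
$$

The strength of this restriction is measured by the *imputed design matrix*

$$
\Gamma=E_0\{m(Y,Z)^{\otimes2}\}.
$$

We denote its smallest eigenvalue by $\sigma^2$. For the logistic link $\chi=1$, so $\Gamma$ is the usual design matrix with $X$ replaced by $E(X\mid Y,Z)$.

**Proposition 1.** *Let $p=1$. There is $c>0$ such that $\sigma\ge c|\beta_{x,0}|$ throughout $\mathcal P$. The matrix $\Gamma$ is singular if and only if $\beta_{x,0}=0$ and $E_0(X\mid Z)$ is linear in $Z$.*

For $p\ge2$, singularity can occur at nonzero effects. Under the logistic link it occurs whenever $E(X\mid Y,Z)$ is linear in $(Y,Z)$, because $\Gamma$ then has rank at most $d+2$.

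### 2.3 Double Robustness Without a Covariate Model

Let $\omega$ be a working density ratio, $o$ a working odds function, and $a(y,z)\in\mathbb R^{p+d+1}$ an instrument. Assume that $a$, $\omega$, $o$ and $1/o$ are bounded. Define

$$
\Psi_{\rm DR}(\beta)=E_1\big[a(Y,Z)\,\omega(Y,Z)\{\lambda_\beta^{1-2Y}-o^{1-2Y}\}\big]+E_0\big[a(Y,Z)\,o^{1-2Y}-a(1-Y,Z)\big].
$$

**Theorem 1 (Double robustness).** *Under (2),*

$$
\Psi_{\rm DR}(\beta_0)=E_1\big[a\,(\omega-w)\,(o_0^{1-2Y}-o^{1-2Y})\big].
$$

*In particular, $\Psi_{\rm DR}(\beta_0)=0$ if $\omega=w$ or $o=o_0$.*

Both working models concern only the variables that are always observed, and they can be fitted by any method.

**Corollary 1.** *Fix a law (2) with $\nu$ and $r$ bounded away from zero and infinity and with $\Gamma$ nonsingular. No smoothness is required. Suppose that independent data provide:*

- *a consistent estimator $\tilde\beta$;*
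- *a uniformly bounded $\hat a$ with $\|\hat a-\tilde m\|_2=o_p(1)$;*
- *fits $\hat\omega$ and $\hat o$ that are uniformly bounded away from zero and infinity.*

*Minimize the norm of the empirical version of $\Psi_{\rm DR}$ over a sufficiently small fixed-radius ball around $\tilde\beta$. The resulting estimator has error*

$$
O_p\big(n^{-1/2}+\|\hat\omega-w\|_2\,\|\hat o-o_0\|_2\big).
$$

The factor $\|\hat o-o_0\|_2$ depends only on how well the cohort predicts $Y$ from $Z$. To reach the minimax rate, we next replace the plug-in fits by comparisons of nearby source and target records.

## 3 Practical Estimation

### 3.1 A Pairwise Estimating Function

For a dyadic $h$, divide the cube into cubes of side $h$. Let $\Pi$ and $\Pi^\circ$ be the orthogonal projections onto piecewise polynomials of degree at most $\lceil\alpha\rceil$ and $\lceil\gamma\rceil$, respectively. Let $K_h$ and $K_h^\circ$ be their kernels. Projection U-statistics of this kind go back to Laurent (1996); see also Robins et al. (2017).

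Put $\ell_\beta(z)=\lambda(z^\top\beta_z)$ and $R_\beta=\lambda_\beta/\ell_\beta$. For a source record $(Y,X,Z)$ and a target record $(Y',Z')$, define

$$
\psi_\beta=a(Y,Z)\,K_h(Z,Z')\,\ell_\beta(Z')^{-Y'}\big\{1(Y'=Y)\,R_\beta(X,Z)^{1-2Y}-1(Y'\ne Y)\big\}.\tag{5}
$$

Let $\widehat\Psi(\beta;a)$ be the average of (5) over source–target pairs. Evaluating $\ell_\beta^{-Y'}$ at the target record makes the bias proportional to $\|\beta_{x,0}\|$, which is needed for Theorem 3.

For $M\ge n$, put

$$
\rho(n,M)=n^{-1/2}+(nM)^{-s/(2s+d)},\qquad t_n=n^{-\alpha'/(2\alpha'+d)},\qquad \alpha'=\min(\alpha,1).
$$

Let $h(n,M)$ be the largest dyadic number not exceeding $\min\{(nM)^{-1/(2s+d)},n^{-1/d}\}$. For this bandwidth,

$$
h^s+(nMh^d)^{-1/2}\lesssim\rho(n,M)\le\rho(n,n)=o(t_n).\tag{6}
$$

### 3.2 Pilot Estimator and Instrument

Set aside $n_0=\lfloor n/2\rfloor$ records from each sample, and use the bandwidth $h(n_0,n_0)$ on them. Take a fixed dyadic partition of the cube, sufficiently fine in terms of the constants of $\mathcal P$.

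For each cell $Q$ of this partition, form two statistics. The first is $\widehat\Psi(\beta;y1_Q)$. The second is the average, over ordered pairs of distinct source records, of

$$
1_Q(Z_i)\,K_h^\circ(Z_i,Z_j)\,Y_i(1-Y_j)\,(X_i-X_j)/\lambda_\beta(X_i,Z_i).\tag{7}
$$

This is a pairwise form of the odds-ratio equations of Tchetgen Tchetgen, Robins and Rotnitzky (2010) and Tan (2019). Stack all these statistics into $\widehat\Phi(\beta)$. The pilot $\tilde\beta$ minimizes $\|\widehat\Phi(\beta)\|$ over $\|\beta\|\le L$.

Next estimate $m(y,z)$ by averaging $\chi(U^\top\tilde\beta)U$ over the pilot source records with outcome $y$. The averages are taken within dyadic cubes of side $\bar h\asymp n_0^{-1/(2\alpha'+d)}$, and empty cells receive the value zero. Substitution in (4) gives an estimate $\hat m$ of $\tilde m$. Obtain the instrument $a$ by orthonormalizing the coordinates of $\hat m$ with respect to $\|\cdot\|_2$.

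### 3.3 Sample Estimating Equation

Choose $M\in[n,N]$. Using the remaining records and the bandwidth $h(n,M)$, define

$$
\widehat\beta_M\in\arg\min_{\|\beta-\tilde\beta\|\le t_{n_0}}\|\widehat\Psi(\beta;a)\|.\tag{8}
$$

If the instrument is undefined, return $\tilde\beta$. The procedure never estimates the density ratio.

## 4 Theoretical Properties

Throughout, $n\to\infty$ and $N\ge n$ is any sequence. Implicit constants do not depend on $n$ or $N$. The minimax error over a class $\mathcal Q$ is

$$
\mathcal R(\mathcal Q)=\inf\Big\{t>0:\ \inf_{\widehat\beta}\sup_{P\in\mathcal Q}P(\|\widehat\beta-\beta_0\|>t)\le1/4\Big\}.
$$

We first determine when the target sample helps.

**Theorem 2 (Dichotomy).** *Let $P^*\in\mathcal P$, and let $\varepsilon>0$ be fixed and sufficiently small.*

1. *If $\Gamma(P^*)$ is nonsingular, then*
$$
\mathcal R\{\mathcal P_\varepsilon(P^*)\}\asymp n^{-1/2}+(nN)^{-s/(2s+d)}.
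$$
*For every $\sigma_0>0$, the estimator $\widehat\beta_N$ attains this rate uniformly over $\{P\in\mathcal P:\sigma\ge\sigma_0\}$.*

2. *If $\Gamma(P^*)$ is singular, then for every $N$,*
$$
\mathcal R\{\mathcal P_\varepsilon(P^*)\}\gtrsim n^{-1/2}+n^{-2s/(2s+d)}.
$$
*If $\alpha\le\gamma+1$, the pilot $\tilde\beta$ attains this rate uniformly over $\mathcal P$.*

In the first case, root-$n$ estimation is possible if and only if $N\gtrsim n^{d/(2s)}$. Any positive smoothness therefore suffices once the cohort is polynomially larger than the source.

For example, take a Lipschitz target density, arbitrary bounded selection and $d=4$. In the singular case the rate is $n^{-1/3}$ for every $N$. In the nonsingular case it improves from $n^{-1/3}$ at $N=n$ to $n^{-1/2}$ at $N=n^2$.

For one missing covariate, Proposition 1 removes the rank condition and we can track the effect size.

**Theorem 3 (Value of a target record).** *Let $p=1$. There is $b_0\in(0,1]$ such that the following holds for every sequence $b=b_n\le b_0$ with $b/t_n\to\infty$. If $b^2N\gtrsim n$ or $\alpha\le\gamma+1$, then*

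$$
\mathcal R\{P\in\mathcal P:|\beta_{x,0}|\ge b\}\asymp n^{-1/2}+\{n(n+b^2N)\}^{-s/(2s+d)}.
$$

*The lower bound needs neither of these two alternative conditions.*

**Corollary 2 (Detection).** *Let $p=1$. There is $c>0$ such that, for large $n$ and every $N$, each test of $\beta_{x,0}=0$ against $|\beta_{x,0}|\ge c\rho(n,n)$ over $\mathcal P$ has worst-case error probabilities summing to at least $3/4$.*

Thus, when $s<d/2$ and $N$ is large, a fixed nonzero effect can be estimated with an error far below the worst-case detection threshold.

We turn to inference. Suppose $\beta_{x,0}\ne0$, and define

$$
V(y,z)=E(e_{\beta_0}^2\mid y,z),\qquad \mathcal I=E_1(\tilde m^{\otimes2}/V),\qquad a^*(y,z)=\frac{\tilde m(y,z)\,\ell_{\beta_0}(z)^{1-y}}{V(y,z)\,p_0(1-y,z)}.
$$

Let $\widehat\beta_{\rm eff}$ be the estimator (8) with $M=N$, $n_0=\lfloor\sqrt n\rfloor$, and an estimate of $a^*$ as instrument. This estimate uses $\tilde\beta$ and pilot histogram estimates of $m$, $V$ and $p_0$ on cubes of side $\bar h$. The function $\ell_{\tilde\beta}$ is evaluated at the cube centers.

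**Theorem 4 (Exact efficiency).** *Let $s<d/2$. Let $P^*\in\mathcal P$ have $\beta_x^*\ne0$ and nonsingular $\Gamma$.*

1. *If $N/n^{d/(2s)}\to\infty$, then uniformly over $\mathcal P_\varepsilon(P^*)$ for small $\varepsilon$,*
$$
\sqrt n\,\mathcal I^{1/2}(\widehat\beta_{\rm eff}-\beta_0)\xrightarrow{d}\mathcal N(0,I).
$$

2. *For every sequence $N$, every $\varepsilon>0$, every estimator $\widehat\beta$, and every bounded continuous loss $l\ge0$ with symmetric convex sublevel sets,*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_\varepsilon(P^*)}E_P\,l\{\sqrt n(\widehat\beta-\beta_0)\}\ \ge\ \int l\,d\mathcal N\big(0,\mathcal I(P^*)^{-1}\big).
$$

The two bounds agree as $\varepsilon\to0$. The source average of $\hat m^{\otimes2}/\widehat V$ consistently estimates $\mathcal I$, so Wald intervals are valid under the conditions of part 1.

The matrix $\mathcal I^{-1}$ is the bound of Chamberlain (1987) for restriction (4) with $o_0$ known. Model (2) imposes further restrictions, including the entire conditional odds ratio between $X$ and $Y$. Part 2 shows that, at this level of smoothness, they cannot reduce the local minimax risk.

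Finally, the gain requires a correct regression. Zhao and Deng (2026) also allow a working parameter, defined by $E_0[U\{Y-g(U^\top\beta)\}]=0$.

**Proposition 2.** *Let $s<d/2$, $P^*\in\mathcal P$, and $\varepsilon$ be small. Enlarge $\mathcal P_\varepsilon(P^*)$ by allowing $p_0(1,x,z)$ to vary freely within $\|\cdot\|_{(\alpha)}$-distance $\varepsilon$ of its value at $P^*$, while retaining sub-population shift. Over this class, the minimax error for the working parameter is $\gtrsim\rho(n,n)$ for every $N$.*

All proofs are given in the Appendix.

## 5 Discussion

In correctly specified binary regression, a cohort that never measured $X$ still identifies two conditional functionals of $X$, one for each outcome. When the imputed design matrix is nonsingular, these functionals let the cohort take over the nonparametric part of the problem. When it is singular, the source-limited lower bound persists for every cohort size.

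Several cases remain open. We have not determined the rate when $\gamma>\alpha$, or when $0<b\lesssim t_n$ in Theorem 3. At singular laws with $\alpha>\gamma+1$, we have no matching upper bound. The estimators use known smoothness indices and class constants, and we have not studied their finite-sample performance. All results rely on sub-population shift.

## Appendix: Proofs

A bar denotes conditional expectation among controls, so $\bar f(z)=E(f\mid Y=0,Z=z)$. In particular $\bar\lambda_{\beta_0}=o_0$. We use without comment that Hölder norms are submultiplicative up to a constant. They also stay bounded under taking reciprocals of functions bounded away from zero.

### A.1 Proofs of Proposition 1, Theorem 1 and Corollary 1

*Proposition 1.* Let $x_y(z)$ be the mean of $X$ under the density proportional to $\chi\lambda_{\beta_0}^y\nu$, where $\chi$ is evaluated at $u^\top\beta_0$. Then

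$$
v^\top m(y,z)=E(\chi\mid y,z)\{v_xx_y(z)+v_z^\top z\}.
$$

Under the density proportional to $\chi\nu$, we have $x_1-x_0=\operatorname{Cov}(X,\lambda_{\beta_0})/E\lambda_{\beta_0}$. The derivative of $\lambda$ and the variance of $X$ are bounded below, so $|x_1-x_0|\gtrsim|\beta_{x,0}|$.

It follows that $\|v^\top m\|_2\gtrsim|\beta_{x,0}||v_x|$. We also have $\|v_z\|\lesssim\|v^\top m\|_2+|v_x|$. Together these give $\sigma\gtrsim|\beta_{x,0}|$. If $\beta_{x,0}=0$, then $x_0=x_1=E_0(X\mid z)$, and the second claim follows from the display. ∎

*Theorem 1.* By (3), the first term of $\Psi_{\rm DR}(\beta_0)$ is $E_1[a\omega(o_0^{1-2Y}-o^{1-2Y})]$. Moreover, $E_0\,a(1-Y,Z)=E_0\{a(Y,Z)o_0^{1-2Y}\}$. The second term is therefore $E_1[aw(o^{1-2Y}-o_0^{1-2Y})]$. ∎

*Corollary 1.* Condition on the independent data. By Theorem 1, Cauchy–Schwarz and Chebyshev's inequality, $\widehat\Psi_{\rm DR}(\beta_0)$ has the stated order. By (4), its gradient at $\beta_0$ is $E_1(\hat\omega\,o_0^{1-2Y}\tilde m^{\otimes2})+o_p(1)$. The eigenvalues of the leading matrix are bounded below, and the second derivatives of $\widehat\Psi_{\rm DR}$ are bounded. Hence, for a small ball and with probability tending to one,

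$$
c\|\widehat\beta-\beta_0\|\le\|\widehat\Psi_{\rm DR}(\widehat\beta)-\widehat\Psi_{\rm DR}(\beta_0)\|\le2\|\widehat\Psi_{\rm DR}(\beta_0)\|.\qquad∎
$$

### A.2 The Pairwise Statistic

Stochastic orders in Sections A.2–A.4 are uniform over the classes considered. Define

$$
A_y(z)=\int R_\beta^{1-2y}p_1(y,x,z)\,d\mu(x),\qquad B_y(z)=\ell_\beta(z)^{-y}p_0(y,z),
$$

and put $c_\beta(y,z)=\ell_\beta(z)^{y-1}p_1(y,z)p_0(1-y,z)$. The population version of $\widehat\Psi$ is

$$
\Psi(\beta;a)=\sum_y\int a\{A_yB_y-p_1(y,z)B_{1-y}\}\,dz=\sum_y\int a\,c_\beta\,E(e_\beta\mid y,z)\,dz.\tag{9}
$$

It vanishes at $\beta_0$.

**Lemma 1.** *Let $a(y,\cdot)$ be nonrandom and constant on cubes of side $h$, with $\|a\|_2\lesssim1$.*

*(a) Uniformly over $\|\beta\|\le L+1$, both $\widehat\Psi-\Psi$ and its gradient are $O_p\{n^{-1/2}+h^s+(nNh^d)^{-1/2}\}$.*

*(b) Put $\psi^{(1)}=a(Y,Z)\{R_{\beta_0}^{1-2Y}\Pi B_Y(Z)-\Pi B_{1-Y}(Z)\}$, with $B_y$ evaluated at $\beta_0$. Then $\|\psi^{(1)}\|\lesssim\|\beta_{x,0}\|\,\|a(Y,Z)\|$. Moreover, $\widehat\Psi(\beta_0;a)$ equals the centered source average of $\psi^{(1)}$ plus*

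$$
O_p\{\|\beta_{x,0}\|h^s+N^{-1/2}+(nNh^d)^{-1/2}\}.
$$

*Proof.* Write $\Pi^\perp=I-\Pi$. The projection is bounded in supremum norm, $\|\Pi^\perp f\|_\infty\lesssim h^t\|f\|_{(t)}$ for $0\le t\le\alpha$, and $\int K_h(z,z')^2dz'\lesssim h^{-d}$. Multiplication by $a$ commutes with $\Pi$, so

$$
\|\langle aA,\Pi^\perp B\rangle\|=\|\langle a\,\Pi^\perp A,\Pi^\perp B\rangle\|\lesssim h^s\|A\|_{(\gamma)}\|B\|_{(\alpha)}.\tag{10}
$$

The mean of (5) is the middle expression in (9) with each $B_y$ replaced by $\Pi B_y$. Therefore

$$
\Psi-E\psi_\beta=\sum_y\big\langle a\{A_y-p_1(y,\cdot)\},\Pi^\perp B_y\big\rangle+\sum_y\big\langle a\,p_1(y,\cdot),\Pi^\perp(B_y-B_{1-y})\big\rangle .
$$

Since $\gamma\le\alpha$, (10) shows that this is $O(h^s)$.

At $\beta_0$, we have $\|R_{\beta_0}^{\pm1}-1\|_{(\alpha)}\lesssim\|\beta_{x,0}\|$ and $B_1-B_0=\int(R_{\beta_0}-1)\nu\,d\mu$. The bias there is thus $O(\|\beta_{x,0}\|h^s)$. The same two facts give the bound on $\psi^{(1)}$.

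Now apply the two-sample Hoeffding decomposition. The conditional mean of $\psi_\beta$ given either record has bounded second moment, because $\Pi$ is bounded in supremum norm and in $L_2$. At $\beta_0$, the conditional mean given the source record is $\psi^{(1)}$. The degenerate term has variance at most $E\|\psi_\beta\|^2/(nN)\lesssim(nNh^d)^{-1}$. This proves (b), and it gives the mean-square bound in (a) for each fixed $\beta$.

Every $\beta$-derivative of $\psi_\beta$ is a finite sum of products of $aK_h$ with a smooth source factor and a smooth target factor. It therefore obeys the same mean-square bound. Integrating these bounds over the ball and applying the Sobolev embedding theorem proves (a). ∎

### A.3 The Pilot Estimator

**Lemma 2.** *Uniformly over $\mathcal P$, $\|\tilde\beta-\beta_0\|=o_p(t_{n_0})$ and $\|\hat m-\tilde m\|_2=O_p(t_{n_0})$. If $\alpha\le\gamma+1$, then $\|\tilde\beta-\beta_0\|=O_p\{\rho(n_0,n_0)\}$.*

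*Proof.* Put

$$
v=\beta-\beta_0,\qquad \delta=\lambda_{\beta_0}/\lambda_\beta-1,\qquad C_\beta=\overline{X\delta}-\bar X\,\bar\delta.
$$

Also put $f_1=r_1p_0(0,\cdot)$, $f_0=p_1(0,\cdot)$ and $f_2=f_1(1+\bar\delta)$. By (9),

$$
\Psi(\beta;y1_Q)=\int_Qp_1(1,z)\,p_0(0,z)\,\bar\delta\,dz.\tag{11}
$$

Direct integration shows that the mean of (7) is

$$
\int_Qf_1\,(\Pi^\circ f_0)\,C_\beta\,dz+\int_Qf_2\{\bar X\,\Pi^\circ f_0-\Pi^\circ(\bar Xf_0)\}\,dz.\tag{12}
$$

Let $\Phi(\beta)$ stack (11) and the first integral in (12).

*Step 1: approximation.* On each cube of side $h$, the second integral in (12) is unchanged if $\bar X$ is replaced by $F=\bar X-\bar X(z_c)$, where $z_c$ is the center. Its contribution from that cube equals

$$
\langle(I-\Pi^\circ)f_2,(I-\Pi^\circ)(Ff_0)\rangle-\langle(I-\Pi^\circ)(Ff_2),(I-\Pi^\circ)f_0\rangle .
$$

Let $f\in\{f_0,f_2\}$. Let $P_F$ and $P_f$ be the Taylor polynomials of $F$ and $f$ at $z_c$, with $P_f=0$ if $\gamma=0$. Then

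$$
Ff-P_FP_f=F(f-P_f)+(F-P_F)P_f=O(h^{\alpha'+\gamma}+h^\alpha).
$$

Deleting the terms of $P_FP_f$ of degree above $\lceil\gamma\rceil$ costs $O(h^{\gamma+1})$. Hence $(I-\Pi^\circ)(Ff)=O(h^\alpha+h^{\gamma+1})$, while $(I-\Pi^\circ)f=O(h^\gamma)$. The second integral in (12) is therefore $O(h^s+h^{2\gamma+1})$.

The U-statistic (7) and its $\beta$-derivatives have variance $O(n_0^{-1}+n_0^{-2}h^{-d})$. Sobolev embedding, Lemma 1 and (6) now give

$$
\sup_{\|\beta\|\le L}\|\widehat\Phi(\beta)-\Phi(\beta)\|=O_p\{\rho(n_0,n_0)+h^{2\gamma+1}\}.\tag{13}
$$

The last term is at most $h^s$ if $\alpha\le\gamma+1$. It is always at most $n_0^{-1/d}=o(t_{n_0})$.

*Step 2: identification.* Clearly $\Phi(\beta_0)=0$. Since $\lambda$ has a positive derivative, $-(v^\top u)\delta\gtrsim(v^\top u)^2$. Consequently

$$
\|v\|^2\lesssim-\int\overline{(v^\top U)\delta}\,dz=-\int\{v_x^\top C_\beta+(v^\top\bar U)\,\bar\delta\}\,dz.
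$$

At some $z$, one coordinate of $(C_\beta,\bar\delta)$ must then have absolute value $\gtrsim\|v\|$. These functions have $\alpha'$-Hölder norm $O(\|v\|)$. If the fixed partition is fine enough, that coordinate keeps its sign and half its size on the cell $Q$ containing $z$.

The weights in (11) and in the first integral of (12) are bounded below for large $n_0$. Indeed, $\Pi^\circ f_0$ is a cell average of $f_0$ when $\gamma=0$, and it converges uniformly to $f_0$ when $\gamma>0$. Thus $\|\Phi(\beta)\|\gtrsim\|v\|$. Together with (13), this proves the claims about $\tilde\beta$.

*Step 3: the instrument.* With $\beta_0$ in place of $\tilde\beta$, the cell averages have integrated mean squared error $O\{\bar h^{2\alpha'}+(n_0\bar h^d)^{-1}\}=O(t_{n_0}^2)$. This holds because $m$ is $\alpha'$-Hölder and each cell has probability $\asymp\bar h^d$. Substituting $\tilde\beta$ changes every average by $O(\|\tilde\beta-\beta_0\|)$. ∎

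### A.4 Upper Bounds in Theorems 2–4

Consider a class of laws on which $\inf\sigma/t_n\to\infty$, and condition on the pilot data. For large $n$ we have $h\le\bar h$, so Lemma 1 applies. By (4) and (9),

$$
J:=\nabla\Psi(\beta_0;a)=\sum_y\int a\,c_{\beta_0}\,\tilde m^\top dz.
$$

We have $c_{\beta_0}\asymp1$, $\|\tilde m^\top v\|_2\gtrsim\sigma\|v\|$ and $\|\hat m-\tilde m\|_2=o_p(\sigma)$. The coordinates of $a$ form an orthonormal basis for the span of those of $\hat m$. With probability tending to one, therefore, every $v\ne0$ satisfies

$$
\|Jv\|\ge\frac{\langle c_{\beta_0}\tilde m^\top v,\hat m^\top v\rangle}{\|\hat m^\top v\|_2}\gtrsim\sigma\|v\|.
$$

By Lemma 2, the ball in (8) contains $\beta_0$ with probability tending to one. By Lemma 1(a) and (6), $\nabla\widehat\Psi=J+O_p(t_n)$ uniformly on that ball. Hence

$$
\sigma\|\widehat\beta_M-\beta_0\|\lesssim\|\widehat\Psi(\widehat\beta_M;a)-\widehat\Psi(\beta_0;a)\|\le2\|\widehat\Psi(\beta_0;a)\|.
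$$

Lemma 1(b) then yields

$$
\|\widehat\beta_M-\beta_0\|=O_p\Big[\frac{\|\beta_{x,0}\|}{\sigma}(n^{-1/2}+h^s)+\frac1\sigma\big\{N^{-1/2}+(nNh^d)^{-1/2}\big\}\Big].\tag{14}
$$

*Theorem 2.* For part 1, take $M=N$ in (14) and use (6). The upper bound in part 2 is Lemma 2.

*Theorem 3.* If $b^2N\gtrsim n$, take $M=\max(n,b^2N)$. Proposition 1 gives $\sigma\gtrsim|\beta_{x,0}|\ge b$, so (14) is $O_p\{\rho(n,M)\}$. If $b^2N<n$ and $\alpha\le\gamma+1$, use $\tilde\beta$.

*Theorem 4, part 1.* On a small neighborhood of $P^*$, $V$ and the eigenvalues of $\mathcal I$ are bounded below. Since $n_0\bar h^d$ grows polynomially, Bernstein's inequality and a union bound show that the histogram estimates are consistent in supremum norm. The instrument thus converges uniformly to $a^*$.

It follows that $\nabla\widehat\Psi=\mathcal I+o_p(1)$ on the ball in (8), and that $\psi^{(1)}$ converges uniformly to $\tilde m\,e_{\beta_0}/V$. The assumptions on $s$ and $N$ make the remainder in Lemma 1(b) $o_p(n^{-1/2})$. The central limit theorem for bounded summands gives $\sqrt n\,\mathcal I^{-1/2}\widehat\Psi(\beta_0;a)\to\mathcal N(0,I)$ uniformly.

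The point $\check\beta=\beta_0-\mathcal I^{-1}\widehat\Psi(\beta_0;a)$ lies in the ball with probability tending to one, and $\widehat\Psi(\check\beta;a)=o_p(n^{-1/2})$. The same bound holds at the minimizer. Hence $\widehat\beta_{\rm eff}=\check\beta+o_p(n^{-1/2})$. ∎

### A.5 Tools for the Lower Bounds

We use random perturbations in the style of Birgé and Massart (1995) and Robins et al. (2009). With unequal sample sizes, one part of the data may reveal that a perturbation is present. We therefore condition on that part before computing a second moment. Gerber and Polyanskiy (2024) use a related conditioning argument.

**Poissonization.** We allow triples $(\beta,\nu,r)$ for which the functions (2) are not normalized. Normalizing them gives a law of the form (2) with the same $\beta$.

Fix $\tau\in(0,1]$. Replace the target and source samples by Poisson processes whose intensities are $(1+\tau)N$ and $(1+\tau)n$ times the unnormalized observed-data densities. Suppose both total masses exceed $1-\tau/4$. Then the processes contain at least $N$ and $n$ points with probability tending to one, and random subsampling recovers the original experiment. Lower bounds therefore transfer, up to $o(1)$ in total variation.

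**Random fields.** Choose a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\phi(\cdot-j)^2=1$. Identifying $z$ with its last $d$ coordinates, put

$$
\xi(z)=\sum_j\epsilon_j\,\phi(z/h-j),
$$

where the $\epsilon_j$ are independent uniform signs. Then $E\xi(z)^2=1$ for every $z$, and $\|\xi\|_{(t)}\lesssim h^{-t}$. We use four independent copies $\xi_0,\xi_1,\zeta_0,\zeta_1$. From now on $j$ indexes all their signs, of which $O(h^{-d})$ affect the cube.

Call a random function *local* if it has the form $\sum_Sf_S\prod_{j\in S}\epsilon_j$, where:

- each $S$ has one or two elements;
- each $f_S$ is nonrandom and vanishes outside the common support of the bumps indexed by $S$.

It has *size* $\delta$ if $|f_S|\lesssim\delta$ for all $S$. Each field is local, as are $\xi_y^2-1$ and products of two different fields.

**Lemma 3.** *Given the signs, let $\mathsf A$ and $\mathsf B$ be independent Poisson processes with intensities $(1+F_1)d\pi_1$ and $(1+F_2)d\pi_2$. Suppose that:*

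- *$F_1$ and $F_2$ are local, and $|F_2|\le1$;*
- *$F_1$ involves only singletons, with coefficients bounded by $2^{-d-2}$;*
- *each coefficient of $F_i$ satisfies $\int f_S^2\,d\pi_i\le I_ih^d$.*

*Then*

$$
\chi^2\{\mathcal L(\mathsf A,\mathsf B),\ \mathcal L(\mathsf A)\otimes{\rm Poi}(\pi_2)\}\le\exp\{Ch^d(I_1I_2+I_2^2)\}-1.
$$

*Proof.* At most $k=2^{d+2}$ bump supports contain any point. Thus $\mathsf A$ is the superposition of a process that does not involve the signs and conditionally independent processes $\mathsf A_j$. Here $\mathsf A_j$ has intensity $(k^{-1}+\epsilon_jf_j)d\pi_1$ on the support of bump $j$. By data processing, we may assume that these components are observed separately.

Let $\epsilon$ and $\epsilon'$ be conditionally independent draws from the posterior given the components. The second-moment formula for Poisson likelihood ratios gives

$$
1+\chi^2=Ee^T,\qquad T=\int F_2(\epsilon)F_2(\epsilon')\,d\pi_2 .
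$$

The pairs $(\epsilon_j,\epsilon_j')$ are independent over $j$ and have uniform marginals. Let $q_\pm$ be the densities of $\mathsf A_j$ given $\epsilon_j=\pm1$. The Hellinger formula for Poisson processes gives

$$
0\le E\epsilon_j\epsilon_j'=\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le2k\int f_j^2\,d\pi_1\lesssim I_1h^d.
$$

Expand $T$ as a sum over pairs of sets $(S,S')$. Terms with $S\ne S'$ have mean zero. Each of the $O(h^{-d})$ terms with $S=S'$ has mean $O(I_1I_2h^{2d})$. Thus $ET\lesssim I_1I_2h^d$.

Changing one pair of signs affects a bounded number of terms, so it changes $T$ by $O(I_2h^d)$. The bounded-differences inequality gives $Ee^{T-ET}\le\exp(CI_2^2h^d)$. ∎

### A.6 Hiding a Change in the Coefficient

Fix $P=(\beta_0,\nu,r)\in\mathcal P$ and a second coefficient $\beta_1$. Put

$$
\Delta=\|\beta_1-\beta_0\|,\qquad \kappa=\lambda_{\beta_1}/\lambda_{\beta_0},\qquad D_0=\overline{\kappa^{-1}}-1,\qquad D_1=\overline{\lambda_{\beta_1}-\lambda_{\beta_0}} .
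$$

Here $D_0=E(e_{\beta_1}\mid1,z)$ and $D_1=o_0E(e_{\beta_1}\mid0,z)$. They measure how far $\beta_1$ is from satisfying (4). The next lemma shows that they control the contribution of the target sample.

**Lemma 4.** *Suppose that one of the following holds:*

*(i) $b=0$ and $D_0=D_1=0$;*

*(ii) $0<b\le1$, $\min(\|\beta_{x,0}\|,\|\beta_{x,1}\|)\ge b/C_0$, and $\max_y\|D_y\|_{(\alpha)}\le C_0b\Delta$.*

*For each $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, $C_0$ and the constants of $\mathcal P$, with the following property. If $\Delta\le c\rho(n,n+b^2N)$ and $n$ is large, there are two priors on laws (2) within distance $\varepsilon$ of $P$. Their coefficients are $\beta_0$ and $\beta_1$, and their data distributions differ by at most $1/4$ in total variation.*

Le Cam's two-point argument then gives $\mathcal R\ge\Delta/2$ on any class that supports both priors.

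*Proof.* For $\beta_x\ne0$ and functions $q_0(z)$ and $q_1(z)$, define

$$
\mathcal T_\beta(q_0,q_1)=q_0+(q_1-q_0\bar\lambda_\beta)\,\frac{\lambda_\beta-\bar\lambda_\beta}{\overline{(\lambda_\beta-\bar\lambda_\beta)^2}} .
$$

Then $\overline{\lambda_\beta^y\mathcal T_\beta}=q_y$ for $y=0,1$. The denominator is $\asymp\|\beta_x\|^2$, and $\|\lambda_\beta-\bar\lambda_\beta\|_{(\alpha)}\lesssim\|\beta_x\|$. Hence

$$
\|\mathcal T_\beta(q_0,q_1)\|_{(\alpha)}\lesssim(\|q_0\|_{(\alpha)}+\|q_1\|_{(\alpha)})/\|\beta_x\|.
$$

We set $\mathcal T_\beta(0,0)=0$ for every $\beta$, which covers case (i).

Let $H=\mathcal T_{\beta_1}(0,-D_1)$. Then $\|H\|_{(\alpha)}\lesssim\Delta$ and

$$
\overline{\lambda_{\beta_1}^y(1+H)}=\overline{\lambda_{\beta_0}^y},\qquad y=0,1.\tag{15}
$$

Write $M=n+b^2N$ and $2c=\eta^2$, where $\eta$ is small.

First suppose $\Delta\le\eta^2n^{-1/2}$. Compare $P$ with $(\beta_1,\nu(1+H),r)$. By (15), the observed target laws agree. The source likelihood ratio is $\kappa^y(1+H)=1+O(\Delta)$, so the total variation distance is $O(\eta^2)$.

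Otherwise $\Delta\le\eta^2h^s$, where $h=(nM)^{-1/(2s+d)}$. Put

$$
\delta_1=\eta h^\gamma,\qquad \delta_0=\Delta/\delta_1\le\eta h^\alpha\le\delta_1,
$$

and define

$$
G_y=\frac{\kappa^{-y}-1-H}{\delta_1},\qquad G_0^\circ=\frac{\mathcal T_{\beta_0}(0,D_1)}{\delta_1},\qquad G_1^\circ=\frac{\mathcal T_{\beta_0}(D_0,0)}{\delta_1}.
$$

All four functions have $\alpha$-Hölder norm $O(\delta_0)$. The priors are the laws of the triples

$$
\begin{aligned}
\text{prior 0:}&\quad\big(\beta_0,\ \nu\{1+\zeta_0G_0^\circ+\zeta_1G_1^\circ\},\ r_y\{1+\delta_1\xi_y\}\big),\\
\text{prior 1:}&\quad\big(\beta_1,\ \nu\{1+H+\xi_0G_0+\xi_1G_1\},\ r_y\{1+\delta_1\xi_y\}\big).
\end{aligned}\tag{16}
$$

After normalization, every realization is within distance $O(\eta)$ of $P$.

*Target data.* By (15), $\overline{\lambda_{\beta_1}^yG_y}=0$ and $\overline{\lambda_{\beta_1}^yG_{1-y}}=D_y/\delta_1$. The unnormalized density of $(Y,Z)$ under prior 1 is therefore

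$$
p_0(y,z)+p_0(0,z)\,\xi_{1-y}D_y/\delta_1.
$$

Under prior 0 it is the same expression with $\zeta$ in place of $\xi$. The perturbation is local of size $b\delta_0$.

*Source data.* Under prior 1, the unnormalized density divided by $p_1(y,x,z)$ is

$$
\kappa^y(1+\delta_1\xi_y)(1+H+\xi_0G_0+\xi_1G_1).
$$

Its mean over the signs is $\kappa^y(1+H+\delta_1G_y)=1$. Expanding the product shows that it equals $1+\delta_1\xi_y+F$, where $F$ is local of size $\delta_0$. The ratio under prior 0 has the same form.

*Comparison.* Poissonize with $\tau=1$, and distinguish two cases.

- If $M\delta_0^2\le n\delta_1^2$, split the source intensity as $np_1(1+2\delta_1\xi_y)+np_1(1+2F)$. Let $\mathsf A$ be the first component. Let $\mathsf B$ consist of the second component and the target process. Lemma 3 applies with $I_1\asymp n\delta_1^2$ and $I_2\asymp M\delta_0^2$.
- If $M\delta_0^2>n\delta_1^2$, let $\mathsf A$ be the target process and $\mathsf B$ the source process. Lemma 3 applies with $I_1\asymp M\delta_0^2$ and $I_2\asymp n\delta_1^2$.

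In both cases, $\mathcal L(\mathsf A)$ and $\pi_2$ are the same under the two priors. Also $I_2\lesssim I_1$, and

$$
h^dI_1I_2\lesssim nM\Delta^2h^d\le\eta^4.
$$

Both data distributions are thus within $O(\eta^2)$ of the same law in total variation. Taking $\eta$ small completes the proof. ∎

### A.7 Lower Bounds in Theorems 2 and 3, and Corollary 2

*Theorem 2, part 1.* Choose a fixed $P\in\mathcal P_{\varepsilon/2}(P^*)$ with $\beta_{x,0}\ne0$. Apply Lemma 4(ii) with $b=1$ and any $\beta_1$ at distance $c\rho(n,n+N)\asymp\rho(n,N)$ from $\beta_0$. ∎

*Theorem 3.* Let $x^\circ=x-\int x\,d\mu$. Take $\nu$ constant and $r=1$, and define the two coefficients by

$$
u^\top\beta_0=bx^\circ,\qquad u^\top\beta_1=(b+\Delta')x^\circ .
$$

Here $\Delta'\asymp\Delta$ is a small positive multiple of $\rho(n,n+b^2N)$, so $\Delta'=o(b)$ by (6). For small $b_0$, a neighborhood of fixed radius around this law lies in $\mathcal P$.

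Since $\int x^\circ d\mu=0$, the derivative of $t\mapsto\int\lambda(tx^\circ)d\mu$ is $O(t)$. Thus $D_1=O(b\Delta)$. Also $D_0=-D_1/\lambda(0)+O(b\Delta)$. Both are constant in $z$, so Lemma 4(ii) applies. ∎

*Theorem 2, part 2.* Let $v$ be a unit vector in the kernel of $\Gamma(P^*)$. By continuity, $v^\top m(y,z)=0$ for all $(y,z)$. This forces $v_x\ne0$.

Take $\beta_1=\beta^*$ and $\beta_0=\beta^*+\Delta v$. We will construct $\nu$ with $\|\nu-\nu^*\|_{(\alpha)}=O(\Delta)$ for which $D_0=D_1=0$. After normalizing $(\beta_0,\nu,r^*)$, Lemma 4(i) with $\Delta=c\rho(n,n)$ then gives the result.

Write $\lambda_{\beta_0}-\lambda_{\beta_1}=\Delta\,(v^\top u)\Lambda_\Delta$, where

$$
\Lambda_\Delta=\int_0^1\lambda'(u^\top\beta^*+t\Delta v^\top u)\,dt>0.
$$

The required equations are $\int f_\Delta\nu\,d\mu=0$, with

$$
f_\Delta=(v^\top u)\,\Lambda_\Delta\,(1,\ 1/\lambda_{\beta^*})^\top .
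$$

The kernel condition says exactly that $\int f_0\nu^*d\mu=0$. Suppose that the coordinates of $f_0(\cdot,z)$ are linearly independent in $L_2(\mu)$ for every $z$. By compactness, their Gram matrix stays uniformly invertible for small $\Delta$. We may then take

$$
\nu=\nu^*-f_\Delta^\top\Big(\int f_\Delta^{\otimes2}d\mu\Big)^{-1}\int f_\Delta\nu^*d\mu .\tag{17}
$$

It remains to treat linear dependence at some $z_0$. In that case there is a constant $t_0$ such that $x^\top\beta_x^*=t_0$ for $\mu$-almost every $x$ with $v_x^\top x+v_z^\top z_0\ne0$. Put

$$
\vartheta_\Delta=\Lambda_\Delta\{1/\lambda_{\beta^*}-1/\lambda(t_0+z^\top\beta_z^*)\}.
$$

Almost everywhere on $\{\vartheta_\Delta\ne0\}$ we have $v^\top u=v_z^\top(z-z_0)$. The two coordinates of $f_\Delta$ therefore satisfy

$$
f_{\Delta,2}=f_{\Delta,1}/\lambda(t_0+z^\top\beta_z^*)+v_z^\top(z-z_0)\,\vartheta_\Delta .
$$

If $\beta_x^*=0$ or $v_z^\top(z-z_0)\equiv0$, the last term vanishes. We then use (17) with $f_{\Delta,1}$ alone, which is nonzero in $L_2(\mu)$ because $v_x\ne0$.

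Otherwise we use (17) with $(f_{\Delta,1},\vartheta_\Delta)^\top$. Two facts justify this.

- The display gives $\int\vartheta_0\nu^*d\mu=0$ for $z$ off a hyperplane, and hence for every $z$ by continuity.
- The two functions are linearly independent at $\Delta=0$, for every $z$. Indeed, $\vartheta_0\ne0$ in $L_2(\mu)$ because $\beta_x^*\ne0$. If $f_{0,1}$ were a multiple of $\vartheta_0$, then $v^\top u$ would take only the values $0$ and $v_z^\top(z-z_0)$. The equation $\int f_{0,1}\nu^*d\mu=0$ would force $v^\top u=0$ almost everywhere, contradicting $v_x\ne0$. ∎

*Corollary 2.* Apply the last construction at the law with $\beta^*=0$ and constant $\nu^*$ and $r^*$. Its matrix $\Gamma$ is singular by Proposition 1. Under one prior the coefficient of $X$ is zero. Under the other it has absolute value $\Delta|v_x|\asymp\rho(n,n)$. ∎

### A.8 Lower Bound in Theorem 4

Take $P=P^*$ and $\beta_1=\beta^*+t/\sqrt n$, for a fixed vector $t$. Keep $\kappa$ and $H$ from Section A.6, and define

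$$
\Theta_t(y,x,z)=-e_{\beta^*}\,\frac{E(e_{\beta_1}\mid y,z)}{E(e_{\beta^*}e_{\beta_1}\mid y,z)} .
$$

The denominator converges uniformly to $V$, which is bounded below. By (4), $\|\Theta_t\|_{(\alpha)}=O(n^{-1/2})$ and $\sqrt n\,\Theta_t\to-t^\top\tilde m\,e_{\beta^*}/V$ uniformly. By construction,

$$
E(\Theta_t\mid y,z)=0,\qquad E\{(1+\Theta_t)e_{\beta_1}\mid y,z\}=0.\tag{18}
$$

Fix $\tau\in(0,1]$, and take $\eta$ small in terms of $\tau$ and $\varepsilon$. Let

$$
h=n^{-2/(2s+d)},\qquad \delta_1=\eta h^\gamma,\qquad \delta_0=n^{-1/2}/\delta_1.
$$

Since $s<d/2$, we have $\delta_0=o(h^\alpha)$ and $nh^d\to0$. Use prior 1 in (16), now with

$$
G_y=\big[\kappa^{-y}\{1+\Theta_t(y,\cdot)\}-1-H\big]/\delta_1 .
$$

For large $n$, its normalized realizations lie in $\mathcal P_\varepsilon(P^*)$.

By (15) and the two equations in (18), respectively,

$$
\delta_1\overline{\lambda_{\beta_1}^yG_y}=o_0^y\,E(\Theta_t\mid y,z)=0,
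$$

$$
\delta_1\overline{\lambda_{\beta_1}^{1-y}G_y}=o_0^{1-y}\big[E\{(1+\Theta_t)(1+e_{\beta_1})\mid y,z\}-1\big]=0.
$$

Hence the observed target law is exactly that of $P^*$, for every $t$ and every choice of signs.

The unnormalized source density is $p_1(1+\Theta_t+\delta_1\xi_y+F)$, where $F$ is local of size $\delta_0$. Split its Poisson intensity into

$$
np_1\{\tau+(1+\tau)\delta_1\xi_y\}\qquad\text{and}\qquad np_1\{1+(1+\tau)\Theta_t+(1+\tau)F\}.
$$

Call the corresponding processes $\mathsf A$ and $\mathsf B$. Apply Lemma 3 with reference intensity $\pi_{2,t}=np_1\{1+(1+\tau)\Theta_t\}$, and with $I_1\asymp n\delta_1^2$ and $I_2\asymp n\delta_0^2$. The exponent is $O(nh^d)=o(1)$.

Up to $o(1)$ in total variation, the data therefore consist of a draw from ${\rm Poi}(\pi_{2,t})$ and independent components whose law does not depend on $t$. The uniform limit of $\sqrt n\,\Theta_t$ shows that this family is locally asymptotically normal, with information $(1+\tau)^2\mathcal I(P^*)$.

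The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator $\hat t$ in such a family satisfies

$$
\sup_{\mathcal F\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal F}E_t\,l(\hat t-t)\ge\int l\,d\mathcal N\big(0,(1+\tau)^{-2}\mathcal I(P^*)^{-1}\big).
$$

Apply it to $\hat t=\sqrt n(\widehat\beta-\beta^*)$. Because $l$ is bounded, the total variation errors are negligible on each finite set. The risk under each prior is at most the supremum over $\mathcal P_\varepsilon(P^*)$. Letting $\tau\to0$ completes the proof. ∎

### A.9 Proof of Proposition 2

Near $P^*$ the working parameter exists by the implicit function theorem, and it is unique by strict monotonicity of $g$.

Choose a coordinate $f$ of $u\{1-g(u^\top\beta^*)\}$ that is nonconstant in $x$. The intercept coordinate will do if $\beta_x^*\ne0$, and the first coordinate will do otherwise. Put

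$$
h=n^{-2/(2s+d)},\qquad \delta_1=\eta h^\gamma,\qquad \Delta=\eta^2h^s,\qquad H=\Delta\{f-E(f\mid1,z)\}.
$$

Under both priors, multiply $r_1^*$ by $1+\delta_1\xi$. Under prior 1, also multiply $p_0^*(1,x,z)$ by $1+H-\xi H/\delta_1$.

The observed target law is unchanged. Under prior 1, the relative source density among cases is

$$
1+\delta_1\xi+(\delta_1-\delta_1^{-1})H\xi-H(\xi^2-1).
$$

The last two terms are local of size $\Delta/\delta_1$. The first comparison in the proof of Lemma 4, with $M=n$, shows that the two data distributions are within $O(\eta^2)+o(1)$ in total variation.

Under prior 0 the working parameter is $\beta^*$. Under prior 1, the chosen coordinate of the population estimating function at $\beta^*$ is

$$
\Delta\int\operatorname{Var}(f\mid1,z)\,p_0^*(1,z)\,(1-\xi/\delta_1)\,dz=\Delta\{c+O_p(h^{d/2-\gamma})\},
$$

where $c>0$. The remainder vanishes because $\gamma<d/2$. The estimating function is Lipschitz in $\beta$, so its root is at distance $\gtrsim\Delta\asymp\rho(n,n)$ from $\beta^*$ with prior probability tending to one. The two-point argument completes the proof. ∎
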